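# An elementary convergence proof for a smoothing and regularization Newton method for $P_0$-NCP

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems for Ma's smoothing and regularization Newton method for the complementarity problem with a continuously differentiable $P_0$-function. The residuals tend to zero, and the iterates are bounded if the solution set is nonempty and bounded. If every element of the generalized Jacobian at an accumulation point is nonsingular, then convergence is superlinear, and it is quadratic if the derivative of the function is also locally Lipschitz. One inequality supplies the injectivity, nonsingularity and coercivity of the regularized equations. Boundedness then follows from a minimization over a ball. The proof needs no mountain pass theorem, degree theory, $P_0$-matrix theory or semismooth calculus.

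**Keywords** Nonlinear complementarity problem · $P_0$-function · Smoothing and regularization Newton method · Global convergence · Superlinear/quadratic convergence

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for $x\in\mathbb R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Throughout the paper, $F$ is a continuously differentiable $P_0$-function.

**Definition 1.1** $F$ is a *$P_0$-function* if, whenever $x\ne y$, some index $i$ satisfies $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

Regularization methods replace $F(x)$ by $F(x)+\varepsilon x$ and let $\varepsilon\downarrow0$. Facchinei and Kanzow [1] studied them for $P_0$-functions. Sun [2] gave a regularization Newton method whose iterates are bounded when the solution set is nonempty and bounded. Qi, Sun and Zhou [3] treated smoothing parameters as unknowns of the Newton system, and H.-D. Qi [4] combined smoothing with regularization. The method of Ma [5] belongs to this family. Its global and local convergence results are Theorems 4.2 and 5.1 of [5].

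The difficult assertion is the boundedness of the iterates, because the coercivity provided by $\varepsilon x$ is lost as $\varepsilon\downarrow0$. The proofs known to us take one of two routes. The first is the mountain pass theorem, used in [1] and invoked in [5], which refers to [6] for the details. The second is degree theory, usually through a stability theorem for weakly univalent maps [7–9]; see also [10, Sect. 3.6]. Facchinei [11] uses both tools to study stability of the solution set.

In this paper we prove both theorems of [5] using only calculus and compactness. Two misprints in [5] are discussed in Remarks 3.1 and 5.1. There are three simplifications.

1. A single inequality, Lemma 2.1, shows that the regularized map is injective, has a nonsingular Jacobian, and is coercive. It replaces the separate matrix argument and case analysis of [5, Lemmas 2.3, 2.4, 3.1, 3.2].
2. If an iterate lies outside a ball containing the solutions, we find the point of the ball whose residual is closest to that of the iterate. This point must lie on the boundary sphere, and in the limit it gives a solution there. This one paragraph replaces the mountain pass theorem or degree theory.
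3. The local estimate follows from Taylor's formula and the homogeneity of the smoothing function.

Several ingredients are borrowed. Lemma 2.1 quantifies the familiar fact that such reformulations inherit a $P$-property from $F$; compare [9] and [12, Lemma 3.1]. The truncation of unbounded coordinates in Lemma 2.2(c) appears in [1, 5]. The minimization device comes from a classical proof of the inverse function theorem [13, Theorem 2-11], although we have not seen it used for this boundedness problem. The line search argument is standard, and the local argument follows the pattern of [3, 14, 15]. No result from these papers is assumed.

Section 2 proves the inequality and its consequences, and Sect. 3 recalls the algorithm. Global convergence is proved in Sect. 4 and the rates in Sect. 5. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb R_{++}$ for the positive reals, and $S$ for the solution set of (1.1). Points of $\mathbb R^{n+2}$ are written $z=(\varepsilon,\mu,x)$, and $D:=\mathbb R_{++}\times\mathbb R_{++}\times\mathbb R^n$.

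## 2 Preliminaries

The method uses the smoothed Fischer–Burmeister function [16, 17]

$$\phi(\mu,a,b)=a+b-\sqrt{a^2+b^2+2\mu^2}.$$

Define $\Phi:\mathbb R^{n+2}\to\mathbb R^n$ and $H:\mathbb R^{n+2}\to\mathbb R^{n+2}$ by

$$\Phi_i(z)=\phi\big(\mu,\,x_i,\,F_i(x)+\varepsilon x_i\big),\qquad H(z)=\big(\varepsilon,\mu,\Phi(z)\big).$$

The map $H$ is locally Lipschitz on $\mathbb R^{n+2}$ and continuously differentiable on $D$. Since $\phi(0,a,b)=0$ exactly when $a+b\ge0$ and $ab=0$, we have

$$H(z)=0\iff \varepsilon=\mu=0\ \text{ and }\ x\in S. \tag{2.1}$$

**Lemma 2.1** *For $\varepsilon,\mu>0$ and $x\ne y$,*

$$\|\Phi(\varepsilon,\mu,x)-\Phi(\varepsilon,\mu,y)\|\ \ge\ \tfrac12\min\{1,\varepsilon\}\min_{i:\,x_i\ne y_i}|x_i-y_i|. \tag{2.2}$$

*Proof* Take $i$ from Definition 1.1. By symmetry we may assume $x_i>y_i$, so that $F_i(x)\ge F_i(y)$. In passing from $y$ to $x$, the last two arguments of $\phi$ in $\Phi_i$ increase by

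$$s=x_i-y_i>0\qquad\text{and}\qquad t=F_i(x)-F_i(y)+\varepsilon s\ge\varepsilon s.$$

The square root in $\phi$ is a Euclidean norm, so the triangle inequality gives

$$\Phi_i(\varepsilon,\mu,x)-\Phi_i(\varepsilon,\mu,y)\ \ge\ s+t-\sqrt{s^2+t^2}\ \ge\ \tfrac12\min\{s,t\}\ \ge\ \tfrac12\min\{1,\varepsilon\}\,s.$$

The middle step is $\sqrt{s^2+t^2}\le\max\{s,t\}+\frac12\min\{s,t\}$, which follows by squaring. □

**Lemma 2.2**

(a) *For $\varepsilon,\mu>0$, the map $\Phi(\varepsilon,\mu,\cdot)$ is injective.*

(b) *For $z\in D$, the matrices $\Phi'_x(z)$ and $H'(z)$ are nonsingular.*

(c) *If $(\varepsilon_k,\mu_k)$ stays in a compact subset of $\mathbb R_{++}^2$ and $\{\Phi(\varepsilon_k,\mu_k,x^k)\}$ is bounded, then $\{x^k\}$ is bounded.*

*Proof* (a) The right side of (2.2) is positive.

(b) For $v\ne0$, put $y=x+tv$ in (2.2), divide by $t$, and let $t\downarrow0$. This gives

$$\|\Phi'_x(z)v\|\ge\tfrac12\min\{1,\varepsilon\}\min_{i:\,v_i\ne0}|v_i|>0.$$

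The matrix $H'(z)$ is block triangular with diagonal blocks $I_2$ and $\Phi'_x(z)$.

(c) Otherwise, along a subsequence, $|x_i^k|\to\infty$ for all $i$ in some nonempty index set, while the other coordinates stay bounded. Obtain $y^k$ from $x^k$ by setting the divergent coordinates to zero. Then $\{y^k\}$ is bounded, and hence so is $\{\Phi(\varepsilon_k,\mu_k,y^k)\}$. For the pair $x^k,y^k$, the left side of (2.2) stays bounded while the right side tends to infinity, a contradiction. □

## 3 Algorithm

For a parameter $\gamma\in(0,1)$, put

$$\rho(z)=\gamma\|H(z)\|\min\{1,\|H(z)\|\}. \tag{3.1}$$

**Algorithm 3.1** (Ma [5])

**Step 0** Fix $\delta,\sigma\in(0,1)$ and any $z^0=(\varepsilon_0,\mu_0,x^0)\in D$. Fix $\gamma\in(0,1)$ with $\gamma\|H(z^0)\|<1$, $\gamma\varepsilon_0<\frac12$ and $\gamma\mu_0<\frac12$. Put $\bar u=(\varepsilon_0,\mu_0,0)$, $\kappa=1-\gamma(\varepsilon_0+\mu_0)\in(0,1)$ and $k=0$.

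**Step 1** If $H(z^k)=0$, terminate.

**Step 2** Find $\Delta z^k$ from

$$H(z^k)+H'(z^k)\Delta z^k=\rho(z^k)\bar u. \tag{3.2}$$

**Step 3** Take as $\lambda_k$ the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|H(z^k+\lambda\Delta z^k)\|\le(1-\sigma\kappa\lambda)\|H(z^k)\|. \tag{3.3}$$

**Step 4** Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

**Remark 3.1** The factor $\lambda$ on the right of (3.3) is missing from the displayed rule in [5], but it is present in the proofs of Theorems 4.1 and 4.2 there. Theorems 4.2 and 5.1 below also hold for any infinite sequence generated by the rule as printed. In that case $\|H(z^k)\|\to0$ geometrically, which gives Theorem 4.2(a). The remaining proofs apply unchanged, since the two rules agree at $\lambda=1$.

**Assumption 3.1** $S$ is nonempty and bounded.

This assumption is needed only in Theorem 4.2(b). By Lemma 2.2(b), the direction

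$$d(z):=H'(z)^{-1}\big[\rho(z)\bar u-H(z)\big]$$

is defined and continuous on $D$. Step 2 sets $\Delta z^k=d(z^k)$.

**Lemma 3.1** *For each $z\in D$ and all sufficiently small $\lambda>0$,*

$$\|H(z+\lambda d(z))\|<(1-\sigma\kappa\lambda)\|H(z)\|. \tag{3.4}$$

*Proof* We have $\rho(z)\|\bar u\|\le\gamma(\varepsilon_0+\mu_0)\|H(z)\|=(1-\kappa)\|H(z)\|$. Hence

$$\|H(z+\lambda d(z))\|=\|(1-\lambda)H(z)+\lambda\rho(z)\bar u\|+o(\lambda)\le(1-\kappa\lambda)\|H(z)\|+o(\lambda).$$

The claim follows because $\sigma<1$ and $\|H(z)\|\ge\varepsilon>0$. □

## 4 Global convergence

Write $z^k=(\varepsilon_k,\mu_k,x^k)$, $h_k=\|H(z^k)\|$ and $\rho_k=\rho(z^k)$.

**Theorem 4.1** *Algorithm 3.1 generates an infinite sequence in $D$, and $\{h_k\}$ is decreasing. Moreover,*

$$(\varepsilon_k,\mu_k)=t_k(\varepsilon_0,\mu_0)\qquad\text{with}\qquad 0<\rho_k\le t_k\le1. \tag{4.1}$$

*Proof* For $k=0$, (4.1) holds with $t_0=1$, since $0<\rho_0\le\gamma h_0<1$. Suppose it holds for $k$. Then $z^k\in D$, so the algorithm does not terminate. Steps 2 and 3 can be carried out by Lemmas 2.2(b) and 3.1. The first two rows of (3.2) give $(\varepsilon_{k+1},\mu_{k+1})=t_{k+1}(\varepsilon_0,\mu_0)$, where

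$$t_{k+1}=(1-\lambda_k)t_k+\lambda_k\rho_k\in[\rho_k,1]. \tag{4.2}$$

Thus $z^{k+1}\in D$, and $0<h_{k+1}<h_k$ by (3.3). Now (3.1) gives $0<\rho_{k+1}\le\rho_k\le t_{k+1}$. □

**Theorem 4.2** *Let $F$ be a continuously differentiable $P_0$-function, and let $\{z^k\}$ be generated by Algorithm 3.1.*

(a) *$\|H(z^k)\|$, $\varepsilon_k$ and $\mu_k$ tend to zero. Every accumulation point of $\{z^k\}$ has the form $(0,0,x^*)$ with $x^*\in S$.*

(b) *Under Assumption 3.1, $\{z^k\}$ is bounded, and so it has such an accumulation point.*

*Proof* (a) Suppose $h_k\downarrow h_*>0$. By (4.1), $\gamma h_*\min\{1,h_*\}\le t_k\le1$, so $(\varepsilon_k,\mu_k)$ stays in a compact subset of $\mathbb R^2_{++}$. By Lemma 2.2(c), $\{z^k\}$ has an accumulation point $\bar z\in D$.

Choose $m$ such that (3.4) holds at $\bar z$ with $\lambda=\delta^m$. By continuity, the same inequality holds at infinitely many $z^k$. For these $k$ we have $\lambda_k\ge\delta^m$, and hence $h_{k+1}\le(1-\sigma\kappa\delta^m)h_k$. In the limit, $h_*\le(1-\sigma\kappa\delta^m)h_*$, which is false. So $H(z^k)\to0$, and the other assertions follow from the definition of $H$ and (2.1).

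(b) Fix $\hat x\in S$ and a closed ball $B$ whose interior contains $S$. Put $G_k=\Phi(\varepsilon_k,\mu_k,\cdot)$. Suppose that $x^k\notin B$ for infinitely many $k$. For each such $k$, let

$$y^k\ \text{ minimize }\ \|G_k(y)-G_k(x^k)\|^2\ \text{ over } y\in B.$$

If $y^k$ were an interior point of $B$, then

$$G_k'(y^k)^T\big[G_k(y^k)-G_k(x^k)\big]=0.$$

Lemma 2.2(b) would give $G_k(y^k)=G_k(x^k)$, and Lemma 2.2(a) would then give $x^k=y^k\in B$. Hence $y^k$ lies on the boundary sphere of $B$. Comparing $y^k$ with $\hat x$, we obtain

$$\|G_k(y^k)\|\le\|G_k(x^k)\|+\|G_k(\hat x)-G_k(x^k)\|\le2\|G_k(x^k)\|+\|G_k(\hat x)\|.$$

By (a), $G_k(x^k)\to0$ and $G_k(\hat x)\to\Phi(0,0,\hat x)=0$. An accumulation point $\bar y$ of $\{y^k\}$ therefore lies on the sphere and satisfies $\Phi(0,0,\bar y)=0$. By (2.1), $\bar y\in S$, contrary to the choice of $B$. Thus $x^k\in B$ for all large $k$. □

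## 5 Superlinear/quadratic convergence

Let $z^*=(0,0,x^*)$ with $x^*\in S$. Clarke's generalized Jacobian $\partial H(z^*)$ [18] is the convex hull of all limits of $H'(z^j)$, where $z^j\to z^*$ through points at which $H$ is differentiable. We use only this definition. For a map $g$ that is differentiable at $z$, put

$$R_g(z)=g(z)-g(z^*)-g'(z)(z-z^*).$$

**Lemma 5.1** *As $z\to z^*$ in $D$, we have $R_H(z)=o(\|z-z^*\|)$. If $F'$ is Lipschitz near $x^*$, then $R_H(z)=O(\|z-z^*\|^2)$.*

*Proof* If $g$ is continuously differentiable near $z^*$, then

$$R_g(z)=\int_0^1\big[g'(z^*+s(z-z^*))-g'(z)\big](z-z^*)\,ds.$$

This is $o(\|z-z^*\|)$, and it is $O(\|z-z^*\|^2)$ when $g'$ is Lipschitz near $z^*$.

The first two components of $R_H$ vanish. Fix $i$ and write $\Phi_i=\psi\circ w$, where

$$w(z)=\big(x_i,\ F_i(x)+\varepsilon x_i,\ \sqrt2\,\mu\big),\qquad \psi(p)=p_1+p_2-\|p\|\quad(p\in\mathbb R^3).$$

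The map $w$ is continuously differentiable, and $w'$ is Lipschitz near $z^*$ if $F'$ is Lipschitz near $x^*$.

If $w(z^*)\ne0$, then $\psi$ is smooth near $w(z^*)$, and the first paragraph applies to $g=\Phi_i$.

Suppose $w(z^*)=0$. For $p\neq0$ we have $\psi'(p)=(1,1,0)-p^T/\|p\|$, so $\psi(p)=\psi'(p)p$ and $\|\psi'(p)\|\le3$. Since $w(z)\ne0$ on $D$, it follows that $R_{\Phi_i}(z)=\psi'(w(z))R_w(z)$. Now apply the first paragraph to $g=w$. □

**Theorem 5.1** *Let $F$ and $\{z^k\}$ be as in Theorem 4.2. Let $z^*=(0,0,x^*)$ be an accumulation point of $\{z^k\}$ at which every $V\in\partial H(z^*)$ is nonsingular. Then:*

(a) *$\lambda_k=1$ whenever $z^k$ is close enough to $z^*$;*

(b) *$z^k\to z^*$;*

(c) *$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$ and $\mu_{k+1}=o(\mu_k)$;*

(d) *if $F'$ is Lipschitz near $x^*$, then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$ and $\mu_{k+1}=O(\mu_k^2)$.*

*Proof* Let $z\to z^*$ in $D$, and put $e=z-z^*$ and $z^+=z+d(z)$. Since $H$ is locally Lipschitz, $H'(z)$ stays bounded. All its limit points belong to $\partial H(z^*)$ and so are nonsingular. Hence $H'(z)^{-1}$ stays bounded too. Because $H(z^*)=0$, we have the identities

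$$e=H'(z)^{-1}\big[H(z)-R_H(z)\big],\qquad z^+-z^*=H'(z)^{-1}\big[\rho(z)\bar u-R_H(z)\big].$$

The first identity and Lemma 5.1 give $\|e\|=O(\|H(z)\|)$. In the second, $\rho(z)\le\gamma\|H(z)\|^2=O(\|e\|^2)$. Using also $\|H(z^+)\|=O(\|z^+-z^*\|)$, we obtain

$$\|z^+-z^*\|=o(\|e\|),\qquad \|H(z^+)\|=o(\|H(z)\|). \tag{5.1}$$

Under the hypothesis of (d), the same argument gives

$$\|z^+-z^*\|=O(\|e\|^2),\qquad \|H(z^+)\|=O(\|H(z)\|^2). \tag{5.2}$$

By (5.1), there is a ball $U$ centered at $z^*$ such that every $z\in U\cap D$ satisfies

$$\|z^+-z^*\|\le\tfrac12\|z-z^*\|,\qquad \|H(z^+)\|\le(1-\sigma\kappa)\|H(z)\|.$$

So if $z^k\in U$, the unit step is accepted and the distance to $z^*$ is at least halved. Some iterate lies in $U$, because $z^*$ is an accumulation point. This proves (a) and (b), and (5.1) and (5.2) give the stated rates for $z^k$.

Finally, for large $k$ we have $\lambda_k=1$ and $h_k<1$, so (4.2) gives $\mu_{k+1}=\gamma\mu_0h_k^2$. For large $k$, therefore,

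$$\frac{\mu_{k+1}}{\mu_k}=\Big(\frac{h_k}{h_{k-1}}\Big)^2,\qquad \frac{\mu_{k+1}}{\mu_k^2}=\frac1{\gamma\mu_0}\Big(\frac{h_k}{h_{k-1}^2}\Big)^2.$$

The first ratio tends to zero by (5.1). Under the hypothesis of (d), the second is bounded by (5.2). □

**Remark 5.1** Parts (c) and (d) of [5, Theorem 5.1] are printed with $z^{k+1}-z^k$ in place of $z^{k+1}-z^*$. This is a misprint: the proof there derives the form given above, and superlinear convergence forces $\|z^{k+1}-z^k\|/\|z^k-z^*\|\to1$. That theorem also assumes Assumption 3.1 and, in (d), that $F'$ is Lipschitz on all of $\mathbb R^n$. Neither is needed here. As in [5], strict complementarity is not assumed.

## 6 Conclusions

We have proved the global and local convergence theorems of [5] from first principles, under the same or weaker hypotheses. The $P_0$-property is used once, in Lemma 2.1. The injectivity and nonsingularity that it provides are enough to bound the iterates when $S$ is nonempty and bounded. The degree-theoretic results [7–9] remain more general, since they cover merely continuous maps. For the continuously differentiable functions that the Newton method requires, a minimization over a ball suffices.
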